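# INFINITELY DIVISIBLE CONVEX BIFUNCTIONS AND THE STRUCTURE OF MEASURABLE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Every measurable one-parameter semigroup of closed proper convex bifunctions on $\mathbb R^n$ is shown to factor, for small times, into an entrance cost, a convex problem of Lagrange in dimension $m\le n$, and an exit cost. No continuity, growth or interiority condition is assumed. The factors are unique up to an affine gauge, and the Lagrangian is recovered by differentiation. This structure is used to solve the embedding problem for the open dense class of bifunctions which, like their polars, are finite near some point of the diagonal: such a bifunction lies on a continuous semigroup if and only if it has roots of all orders. An example on $\mathbb R^4$ shows that the criterion can fail outside this class, even for regular bifunctions.

## 1. Introduction.

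A *convex bifunction* $A$ from $\mathbb R^n$ to $\mathbb R^m$ is an extended-real-valued convex function $A(a,b)$ on $\mathbb R^n\times\mathbb R^m$, regarded as the cost of passing from $a$ to $b$. Products and polars are defined by

$$(AB)(a,b)=\inf_c\{B(a,c)+A(c,b)\},\qquad A^\#(p,q)=\sup_{a,b}\{q\cdot b-p\cdot a-A(a,b)\},$$

where $\infty-\infty=+\infty$. The product is associative and extends the composition of linear transformations [9]. Its identity $\mathbf 1$ is the indicator of the diagonal. One has $A^{\#\#}=\operatorname{cl}A$. We write $\Gamma$ for the closed proper convex bifunctions between any two Euclidean spaces, with the topology of epi-convergence.

Rockafellar [10, Theorem 1] showed that each convex bifunction $F$ on $\mathbb R^n$ generates a semigroup of convex bifunctions

$$E_F^t(a,b)=\inf\Big\{\int_0^tF(x,\dot x)\,d\theta\ \Big|\ x(0)=a,\ x(t)=b\Big\},$$

the arcs being absolutely continuous. This is the convex counterpart of the matrix exponential. He asked how far the semigroup determines $F$, and whether $F$ can be found by differentiation. Two larger questions lie behind these. What are all the one-parameter semigroups? And which individual bifunctions lie on one, or in other words, which discrete-time convex models come from continuous time?

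Two examples show what an answer must allow for. On $\mathbb R^2$, the Lagrangian $v_1^2$ generates $(b_1-a_1)^2/t$. So does the Lagrangian equal to $x_2^2$ when $v_1=x_2$ and to $+\infty$ otherwise. Thus generators need not be unique. Next, $E_t(a,b)=|a|^2+|b|^2$ is a semigroup with no generator at all, since splitting an arc just after time $0$ would bound its cost below by $3|a|^2+|b|^2$. We shall see that superfluous dimensions and instantaneous costs at the endpoints account for all such behavior.

For $F\in\Gamma$ on $\mathbb R^m$, put $\bar E_F^t=\operatorname{cl}E_F^t$, and let

$$G(p,w)=\sup_{x,v}\{x\cdot w+p\cdot v-F(x,v)\}$$

be the dual Lagrangian. Let $X$ be the closure of $\{x\mid F(x,\cdot)\not\equiv+\infty\}$, and let $P$ be the corresponding set for $G$. We call $F$ *solid* if $X$ and $P$ have interior points. The regular bifunctions of [10] are solid, with $X=P=\mathbb R^m$. Writing $\sigma_P$ for the support function of $P$, define the jump cost

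$$J_F(a,b)=\sigma_P(b-a)\ \text{ if }a,b\in X,\qquad J_F(a,b)=+\infty\ \text{ otherwise}.$$

A *Lagrange triple* $(S,F,R)$ on $\mathbb R^n$ consists of a solid $F$ on some $\mathbb R^m$, $m\ge0$, an entrance cost $R\in\Gamma$ from $\mathbb R^n$ to $\mathbb R^m$, and an exit cost $S\in\Gamma$ from $\mathbb R^m$ to $\mathbb R^n$, such that

$$J_FR=R,\qquad SJ_F=S,\qquad \operatorname{cl}(RS)=J_F .$$

A *gauge* is a bifunction of the form

$$U(a,b)=q\cdot a+\beta\ \text{ if }b=Ma+c,\qquad U(a,b)=+\infty\ \text{ otherwise},\tag{1.1}$$

with $M$ invertible. The gauges on $\mathbb R^m$ form a Lie group.

A *local semigroup* is a family $E_t\in\Gamma$, $0<t<T\le\infty$, with $E_sE_t=E_{s+t}$ for $s+t<T$. It is *measurable* if $t\mapsto E_t$ is Lebesgue measurable. Some such condition is needed even for $n=0$, where the semigroup law is Cauchy's equation.

**THEOREM 1.** *Let $(E_t)$ be a measurable local semigroup on $\mathbb R^n$.*

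(a) *There is a Lagrange triple, with $m\le n$, such that*

$$E_t=S\,\bar E_F^t\,R\quad\text{for all sufficiently small }t>0.\tag{1.2}$$

*In particular, $E_t$ is continuous for small $t$ and tends to $E_0=SR$ as $t\downarrow0$.*

(b) *$F(x,v)$ is the epi-limit of $h^{-1}(RE_hS)(x,x+hv)$ as $h\downarrow0$.*

(c) *If $(\tilde S,\tilde F,\tilde R)$ is a Lagrange triple with $\tilde S\tilde R=E_0$, then it has the same dimension $m$, and $\tilde R=UR$, $\tilde S=SU^{-1}$ for a gauge* (1.1). *If it also satisfies* (1.2), *then*

$$\tilde F(Mx+c,Mv)=F(x,v)+q\cdot v .$$

*Conversely, for any Lagrange triple,* (1.2) *defines for small $t$ a continuous family in $\Gamma$ with $\operatorname{cl}(E_sE_t)=E_{s+t}$. The closure is unnecessary if $RS$ is closed.*

The later members of the semigroup are powers of those in (1.2). The generator is therefore found by splitting $E_0$ and then differentiating.

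Section 5 treats the embedding problem, where no semigroup is given. If $E$ and $E^\#$ are each finite near a point of the diagonal, roots of all orders suffice to place $E$ on a continuous semigroup (Theorem 2). The roots need not be compatible with one another or close to $\mathbf 1$. Section 6 shows that regularity in the sense of [10] cannot replace this hypothesis.

Earlier work on convex problems of Lagrange starts from a given $F$. For regular $F$, Rockafellar and Wolenski [13] obtained a Hamilton–Jacobi equation from which the Hamiltonian can be read off. The pricing of jumps by $\sigma_P$ comes from [11]; see also [8]. Generators defined by set limits or $\Gamma$-limits occur in [3] and [1] for other classes of semigroups. Yakovenko [14] has recently studied the embedding of discrete Bellman operators in continuous time and found obstructions. Theorem 2 is an analogue of the theorems of Kingman [6] for stochastic matrices and of Dani and McCrudden [2] for probability measures. It borrows from that subject the strategy of proving compactness of roots, and it adapts an argument of Gleason [4] (compare [7]).

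## 2. Products and limits.

The space $\Gamma$ is separable and metrizable, polarity is a homeomorphism, and every sequence of functions has an epi-convergent subsequence [12, Chapter 7 and Theorem 11.34]. This gives the following criterion.

(2.1) *A sequence $A_j\in\Gamma$ is relatively compact in $\Gamma$ if $A_j$ and $A_j^\#$ are each bounded above along some bounded sequence of points.*

In particular, $\Gamma$ is locally compact.

Let $\operatorname{dom}A$ and $\operatorname{rge}A$ be the projections of $\{A<+\infty\}$ on the first and second factors. Closing a proper $A$ does not change their interiors. We say that the pair $(A,B)$ *overlaps* if $\operatorname{dom}A\cap\operatorname{rge}B$ has interior points. One always has $(AB)^\#\le A^\#B^\#$. For an overlapping pair of convex bifunctions, proper or not, [10, Theorem 2] gives

$$(AB)^\#=A^\#B^\#,\quad\text{so that }\operatorname{cl}(AB)\text{ depends only on }\operatorname{cl}A\text{ and }\operatorname{cl}B.\tag{2.2}$$

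A pair in $\Gamma$ is *transversal* if both $(A,B)$ and $(A^\#,B^\#)$ overlap. Finally, for $A\in\Gamma$ the formula $A=A^{\#\#}$ yields

$$A(a,b+z)\le A(a,b)+\sup\{q\cdot z\mid q\in\operatorname{rge}A^\#\}.\tag{2.3}$$

**LEMMA 1.** *Let $A_j\to A$ and $B_j\to B$ in $\Gamma$.*

(a) *If $\Omega\subset\operatorname{int}\operatorname{dom}A$ is compact, there is $C$ such that, for large $j$, every $a\in\Omega$ admits $b$ with $|b|\le C$ and $A_j(a,b)\le C$. The same holds for ranges. Thus overlapping and transversality are open conditions.*

(b) *If $(A^\#,B^\#)$ overlaps, there are $\varepsilon,C>0$ such that for large $j$*

$$B_j(a,c)+A_j(c,b)\ge\varepsilon|c|-C(1+|a|+|b|).$$

(c) *If $(A,B)$ overlaps, $K_j\le A_jB_j$, and $K_j\to K$ in $\Gamma$, then $K\le AB$.*

(d) *If $(A,B)$ is transversal, then $AB\in\Gamma$, the infima defining it are attained, and $A_jB_j\to AB$.*

(e) *If $K=\operatorname{cl}(AB)$ is proper, then $\operatorname{int}\operatorname{rge}K\subset\operatorname{rge}A$ and $\operatorname{int}\operatorname{dom}K\subset\operatorname{dom}B$. The same inclusions hold for the three polars.*

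PROOF. For (a), choose finitely many points of $\{A<+\infty\}$ whose projections have $\Omega$ in the interior of their convex hull. Take recovery sequences at these points and use convexity.

Apply (a) to the polars. For all $r,r'$ in one fixed ball, it gives

$$B_j(a,c)\ge r\cdot c-C(1+|a|),\qquad A_j(c,b)\ge-r'\cdot c-C(1+|b|).$$

This proves (b). Under the hypothesis of (b), it follows that the infima are attained and that the lower epi-limit of $A_jB_j$ is at least $AB$.

In (c) we have $K_j^\#\ge A_j^\#B_j^\#$ by (2.2). The preceding observation, applied to the polars, gives $K^\#\ge A^\#B^\#=(AB)^\#$. Hence $K\le AB$.

In (d), the products are closed and proper by (a) and (b). They are relatively compact by (a), (2.1) and (2.2). Every cluster point is at least $AB$ by (b) and at most $AB$ by (c).

The first two inclusions in (e) are immediate. Let $q\in\operatorname{rge}K^\#$ and $(AB)(a,b)<+\infty$. Then $(AB)(a,b+\lambda z)\ge\lambda q\cdot z-C$. Comparison with (2.3) as $\lambda\to\infty$ shows that $q\in\operatorname{cl}\operatorname{rge}A^\#$. Domains are treated symmetrically. ∎

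## 3. Difference quotients.

Integrating $F(x,\dot x)+G(p,\dot p)\ge\frac d{d\theta}(x\cdot p)$ gives the weak duality relation

$$(E_F^t)^\#\le E_G^t .\tag{3.1}$$

For a family $E_h\in\Gamma$, put

$$D_h(x,v)=h^{-1}E_h(x-\tfrac h2v,\ x+\tfrac h2v).$$

These functions have the same epi-limits as $h^{-1}E_h(x,x+hv)$. We use the symmetric form because the dual Lagrangian of $D_h$ is exactly the quotient formed from $E_h^\#$.

Call $K\in\Gamma$ *neutral* for $F$ if $K(x,x)\le0$ on $X$ and $K^\#(p,p)\le0$ on $P$. The second condition says that $K(a,b)\ge\sigma_P(b-a)$ everywhere. Since $\sigma_P$ is subadditive, a neutral $K$ satisfies $J_FKJ_F=J_F$. The bifunction $J_F$ is itself neutral and idempotent.

**LEMMA 2.** *Let $(E_t)_{0<t<T}$ be a continuous local semigroup in which all pairs are transversal. Every sequence $h\downarrow0$ has a subsequence along which $E_h\to J$ and $D_h\to F$ in $\Gamma$. For such limits:*

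(a) *$J$ is neutral for $F$.*

(b) *If $r+s<T$, the infimum defining $(E_sE_r)(a,b)$ may be restricted to $X$.*

(c) *If $E_h\to J$ as $h\downarrow0$, and all pairs $(J,E_t)$ and $(E_t,J)$ are transversal, then $E_t=J\bar E_F^tJ$ for $0<t<T$.*

PROOF. By (2.2), the polar family satisfies the same hypotheses. Fix $\tau<T$ and $a,b$ with $\mu=E_\tau(a,b)$ finite. For $0<\theta<\tau$ let

$$Y(\theta)=\{(x,u)\mid E_\theta(a,x)\le u,\ E_{\tau-\theta}(x,b)\le\mu-u\}.$$

By continuity and Lemma 1, $Y$ has nonempty convex values and closed graph, and it is locally bounded.

Subdivide $[0,\tau]$ at the multiples of $h$ and choose a chain $a=x_0,x_1,\dots,b$ of total cost $\mu$. Let $u_k$ be the cost of its first $k$ steps, so that $(x_k,u_k)\in Y(kh)$. Let $y^h=(x^h,u^h)$ be the step function equal to $(x_k,u_k)$ on $[kh,kh+h)$. On each compact subinterval of $(0,\tau)$, for small $h$, these functions are uniformly bounded and satisfy

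$$E_h(x^h(\theta),x^h(\theta+h))\le u^h(\theta+h)-u^h(\theta).\tag{3.2}$$

By convexity, (3.2) survives convolution with a smooth probability density $\rho_\varepsilon$ supported in $[-\varepsilon,\varepsilon]$. For fixed $\varepsilon$, the convolved functions have derivatives bounded independently of $h$. Thus $E_h$ and $D_h$ are bounded above at bounded points. The same holds for the polar family, so (2.1) gives the asserted subsequence. Along it, the quotients of the polar family tend to $G$.

Part (a) follows by taking recovery sequences at points where $F$ or $G$ is finite, multiplying by $h$, and using lower semicontinuity.

Pass to a further subsequence along which $y^h\to y$ weakly in $L^2_{\rm loc}(0,\tau)$. Then $\rho_\varepsilon*y^h$ converges locally in $C^1$ to $(x_\varepsilon,u_\varepsilon)=\rho_\varepsilon*y$. Dividing the convolved inequality (3.2) by $h$, we get

$$F(x_\varepsilon,\dot x_\varepsilon)\le\dot u_\varepsilon\quad\text{on }(\varepsilon,\tau-\varepsilon).\tag{3.3}$$

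The point $(x_\varepsilon(\theta),u_\varepsilon(\theta))$ lies in the closed convex hull of the sets $Y(\theta')$, $|\theta'-\theta|\le2\varepsilon$. Its cluster points as $\varepsilon\downarrow0$ therefore lie in $Y(\theta)$. Since $x_\varepsilon(\theta)\in X$, this proves (b).

For (c), fix $t<T$. By (3.3) and its dual version, neither $E_F^t$ nor $E_G^t$ is identically $+\infty$. Both are then proper by (3.1). Suppose $E_t(a,b)$ is finite, and choose $(a_r,b_r)\to(a,b)$ with $\mu_r=E_{t+2r}(a_r,b_r)\to E_t(a,b)$ as $r\downarrow0$. Apply the construction to these endpoints with $\tau=t+2r$. Integrate (3.3) over $[r,r+t]$ and let $\varepsilon\downarrow0$. We obtain $(x,u)\in Y(r)$ and $(x',u')\in Y(r+t)$ with $\bar E_F^t(x,x')\le u'-u$. Hence

$$E_r(a_r,x)+\bar E_F^t(x,x')+E_r(x',b_r)\le\mu_r .$$

By Lemma 1(b) and the definition of $Y$, the points $x,x'$ stay bounded as $r\downarrow0$. Thus $K=J\bar E_F^tJ$ satisfies $K\le E_t$. The same argument for the polar family, together with (3.1), gives

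$$K^\#\le J^\#\bar E_G^tJ^\#\le E_t^\#.$$

Therefore $K\ge K^{\#\#}\ge E_t$. ∎

The next lemma shows in particular that a solid $F$ is determined by its semigroup.

**LEMMA 3.** *Let $F$ be solid, and put $B_t=\bar E_F^t$ and $J=J_F$. For small $t$, the $B_t$ form a continuous local semigroup with $JB_t=B_tJ=B_t$. As $t\downarrow0$, $B_t\to J$ and the difference quotients of $B_t$ tend to $F$. Moreover,*

$$B_t^\#=J^\#\bar E_G^tJ^\#\quad\text{for small }t.\tag{3.4}$$

PROOF. Let $(x,v)$ lie in the relative interior of $\{F<+\infty\}$. Every $x\in\operatorname{int}X$ occurs in such a pair. The affine hull of this set projects onto $\mathbb R^m$, so it contains the graph of an affine map $\varphi$ with $\varphi(x)=v$. Solving $\dot x=\varphi(x)$ gives *short arcs* of duration $h$, starting or ending at $x$, with mean velocity $v+o(1)$ and cost $hF(x,v)+o(h)$. The same construction applies to $G$.

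By (3.1) and (2.1), $B_h\in\Gamma$ for small $h$, and both $B_h$ and its quotients are relatively compact as $h\downarrow0$. A cluster point of the quotients is at most $F$ on the relative interior of $\{F<+\infty\}$, hence everywhere. Its dual is likewise at most $G$. So it equals $F$.

Let $K$ be a cluster point of $B_h$. Arcs of finite cost stay in $X$, and the short dual arcs give $K^\#(p,p)\le0$ on $P$. Thus $K\ge J$.

Conversely, let $a,b\in\operatorname{int}X$. Triangulate a polytope in $\operatorname{int}X$ having $[a,b]$ in its interior. Linear interpolation gives a Lipschitz map $\varphi$ on the polytope with $F(x,\varphi(x))$ bounded above. The solution of $\dot x=\varphi(x)+(b-a)/h$ starting at $a$ reaches $b+O(h)$ at time $h$. By (2.3), its cost is at most $\sigma_P(b-a)+O(h)$. Hence $K\le J$ on $\operatorname{int}X\times\operatorname{int}X$. Approaching a point of $X\times X$ along a segment from an interior point of the diagonal extends this inequality. So $B_h\to J$.

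The pair $(J,J)$ is transversal. For small $t$, the $B_t$ therefore lie in a compact neighborhood of $J$ in which all pairs are transversal. The semigroup law for $E_F^t$ passes to $B_t$ by (2.2) and Lemma 1(d).

If $K$ is a cluster point of $B_{t-h}$ as $h\downarrow0$, then $B_t=JK=KJ$. Since $J^2=J$, this gives $JB_t=B_tJ=B_t$ for all small $t$. Consequently $K=JK=B_t$, and also $B_{t+h}=B_hB_t\to B_t$. This proves continuity. Formula (3.4) is Lemma 2(c) for the polar family. ∎

## 4. The structure theorem.

Let $(S,F,R)$ be a Lagrange triple, and keep the notation $B_t$, $J$. By Lemma 1(e), $\operatorname{rge}R$ and $\operatorname{dom}S$ contain $\operatorname{int}X$, while $\operatorname{rge}R^\#$ and $\operatorname{dom}S^\#$ contain $\operatorname{int}P$. Thus $(J,R)$, $(S,J)$ and $(S,R)$ are transversal. For small $t$, the products $B_tR$, $SB_t$ and $SB_tR$ therefore belong to $\Gamma$, depend continuously on $t$, and tend to $R$, $S$ and $SR$. By (2.2),

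$$\operatorname{cl}(RSB_t)=\operatorname{cl}(B_tRS)=\operatorname{cl}(RSB_tRS)=B_t .\tag{4.1}$$

Here and in the next proof, the overlaps in $\mathbb R^m$ needed for (2.2) hold for one reason: by Lemma 1(a), the domains and ranges concerned contain a fixed closed ball $\Omega\subset\operatorname{int}X$ when the times are small.

Say that a convex set $W$ *carries* a local semigroup if, for all small $s,t$ and all $a,b$, the infimum defining $(E_sE_t)(a,b)$ may be restricted to $W$. If $W$ is affine, the restrictions $E'_t$ of $E_t$ to $W\times W$ then form a local semigroup on $W$. They are proper because $E_{3t}$ is finite somewhere. They are measurable if $E_t$ is, since the Borel sets of $\Gamma$ are generated by the conditions $\min_CA\le\alpha$ with $C$ compact.

The following lemma is what lets us dispense with interiority assumptions.

**LEMMA 4.** *Suppose an affine subspace $W$ carries $(E_t)$, and $E'_t=S'B_tR'$ for small $t$, where $(S',F,R')$ is a Lagrange triple on $W$. Then* (1.2) *holds for a Lagrange triple $(S,F,R)$ on $\mathbb R^n$.*

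PROOF. Let $I$ be the indicator of the inclusion of $W$ in $\mathbb R^n$, and let $I'$ be $I$ with its arguments interchanged. Then $E'_t=I'E_tI$ and $E_{s+t}=E_sII'E_t$. Put $V_t=R'I'E_t$. For small $t<\tau$,

$$I'E_\tau=(S'B_{\tau-t})V_t .\tag{4.2}$$

Choose $t_j\downarrow0$ such that $V_{t_j}$ epi-converges to a lower semicontinuous convex function $R$. Its range lies in $X$. Since $\operatorname{cl}(V_tI)=B_tR'\to R'$, we have $RI\le R'$.

Fix a small $\tau$. By Lemma 1(a), each $b\in\Omega$ admits a uniformly bounded $b'$ with $(S'B_{\tau-t_j})(b,b')\le C$. Hence (4.2) gives

$$V_{t_j}(a,b)\ge E_\tau(a,b')-C\ge-C'(1+|a|)\qquad(b\in\Omega).$$

Together with $RI\le R'$, this shows that $R$ is finite somewhere. So $R\in\Gamma$, and $\operatorname{cl}V_{t_j}\to R$ in $\Gamma$.

By (2.2) and Lemma 1(c), formula (4.2) yields $I'E_\tau\le S'B_\tau R$. Multiply on the left by $R'$ and on the right by $I$, and take closures using (4.1). This gives $B_\tau R'\le B_\tau(RI)$. Letting $\tau\downarrow0$ and using Lemma 1(c) again, we find

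$$R'\le J(RI)\le RI .$$

Thus $RI=R'$. Lemma 1(e) now shows that $\operatorname{rge}R^\#\supset\operatorname{int}P$. The pair $(S'B_\tau,R)$ is therefore transversal, and we may pass to the limit in (4.2) with equality. Replacing $R$ by $JR$, we have

$$I'E_\tau=S'B_\tau R,\qquad RI=R',\qquad JR=R .$$

Reversing time gives $S\in\Gamma$ with

$$E_\tau I=SB_\tau R',\qquad I'S=S',\qquad SJ=S .$$

We claim that $\operatorname{cl}(RS)=J$. First, $RS\le RII'S=R'S'$, so $\operatorname{cl}(RS)\le J$. Next,

$$S'B_{s+t}R'=I'E_sE_tI=S'B_s(RS)B_tR'.$$

Multiplying on the left by $R'$ and on the right by $S'$, and closing, gives $B_{s+t}\le B_s(RS)B_t$. For $x,x'\in\operatorname{int}X$, insert a short arc ending at $x$ and one starting at $x'$, and let $s,t\downarrow0$. We obtain $J(x,x')\le(RS)(x,x')$. The domain and range of $RS$ lie between $\operatorname{int}X$ and $X$, so this inequality covers the relative interior of $\{RS<+\infty\}$. The claim follows.

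Finally, $E_{s+t}=(E_sI)(I'E_t)=SB_sR'S'B_tR$. The left side is closed, and the closure of the right side is $SB_{s+t}R$. ∎

Uniqueness rests on the next result, which will be used again in section 5.

**LEMMA 5.** *Let $F,\tilde F$ be solid, with $J=J_F$ and $\tilde J=J_{\tilde F}$. Suppose $u,\tilde u\in\Gamma$ satisfy $\tilde uu=J$, $u\tilde u=\tilde J$ and $u=uJ=\tilde Ju$. Then the two dimensions agree, and $u=UJ=\tilde JU$ for a gauge $U$.*

PROOF. By Lemma 1(e), the pairs $(u,\tilde u)$ and $(\tilde u,u)$ are transversal. Put

$$Z=\{(x,\tilde x)\mid u(x,\tilde x)+\tilde u(\tilde x,x)\le0\},$$

and define $Z^*$ in the same way from the polars. Since infima are attained, the projections of $Z$ are $X$ and $\tilde X$, and those of $Z^*$ contain $P$ and $\tilde P$. Adding the Fenchel inequalities for $u$ and $\tilde u$ shows that both are equalities on $Z\times Z^*$. In particular,

$$u(x,\tilde x)+u^\#(p,\tilde p)=\tilde x\cdot\tilde p-x\cdot p .\tag{4.3}$$

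Taking differences, we get $\xi\cdot\eta=\tilde\xi\cdot\tilde\eta$ for $(\xi,\tilde\xi)$ in the span of $Z-Z$ and $(\eta,\tilde\eta)$ in the span of $Z^*-Z^*$. Both spans project onto both factors. Hence the first is the graph of an invertible linear map $M$.

Thus $Z=\{(x,Mx+c)\mid x\in X\}$. By (4.3), $\ell(x)=u(x,Mx+c)$ is affine on $X$. Also $\tilde u(Mx+c,x)=-\ell(x)$. For $x\in X$, the relations $u=uJ$ and $J=\tilde uu$ give the two inequalities which make up

$$u(a,Mx+c)=J(a,x)+\ell(x).$$

As $\operatorname{rge}u\subset\tilde X$, this says $u=UJ$ for the gauge defined by $M,c,\ell$. Symmetrically, $u=\tilde JU$. ∎

PROOF OF THEOREM 1. We begin with two observations.

First, it suffices for (a) to write $E_t=S_0\bar E_F^tR_0$ with $F$ solid, $R_0,S_0\in\Gamma$, and $\operatorname{cl}(R_0S_0)$ neutral. Indeed, $(S_0J_F,F,J_FR_0)$ is then a Lagrange triple by Lemma 1(d),(e) and (2.2), and it represents the same family.

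Second, if a convex set $C$ carries $(E_t)$ and no proper affine subspace does, then

$$C\cap\operatorname{dom}E_t\cap\operatorname{rge}E_t\ \text{ contains a fixed ball for all small }t.\tag{4.4}$$

For these convex sets increase as $t\downarrow0$, so their affine hulls are eventually constant, and the eventual hull carries the semigroup.

We prove (a) by induction on $n$.

*Case 1: a proper affine subspace carries $(E_t)$.* Apply the induction hypothesis and Lemma 4.

Outside Case 1, property (4.4) with $C=\mathbb R^n$ shows that all pairs $(E_s,E_t)$ overlap for small times. The polars then form a measurable local semigroup.

*Case 2: a proper affine subspace carries the polar semigroup.* By Case 1, $E_t^\#=S\bar E_F^tR$ for a Lagrange triple. Take polars and use (3.4), together with $J_F^\#R^\#=R^\#$ and $S^\#J_F^\#=S^\#$. This gives

$$E_t=S^\#\bar E_G^tR^\#.$$

The pair $(R^\#,S^\#)$ overlaps, since $\operatorname{dom}R^\#\supset\operatorname{dom}E_t$ and $\operatorname{rge}S^\#\supset\operatorname{rge}E_t$. Hence $\operatorname{cl}(R^\#S^\#)=(RS)^\#=J_F^\#$. This is neutral for the solid Lagrangian $G$, so the first observation applies.

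*Case 3: neither semigroup is carried by a proper affine subspace.* This includes $n=0$. By (4.4), all pairs are transversal for small times.

The semigroup is continuous there. Indeed, given $t$, Lusin's theorem provides a compact $C\subset(0,t)$ of measure greater than $t/2$ on which it is continuous. If $t_j\to t$, then $C$ meets $t_j-C$ for large $j$, so $t_j=r_j+s_j$ with $r_j,s_j\in C$. Lemma 1(d), applied along subsequences, gives $E_{t_j}\to E_t$.

Take limits $J,F$ as in Lemma 2. The set $X$ carries $(E_t)$, and $P$ carries $(E_t^\#)$. By (4.4), $F$ is solid. Since $J$ is neutral, (4.4) also shows that $(J,E_t)$ and $(E_t,J)$ are transversal for small $t$. Passing to the limit in $E_{t+h}=E_hE_t=E_tE_h$ gives $E_t=JE_t=E_tJ$.

The same holds for any other cluster point $J'$ of $E_h$. By Lemma 1(e), the pair $(J,J')$ is then transversal. Limits in $E_t=JE_t$ and $E_t=E_tJ'$ give $J'=JJ'=J$. Thus $E_h\to J$ and $J^2=J$. Lemma 2(c) yields $E_t=J\bar E_F^tJ$, and the first observation completes the proof of (a).

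Part (b) follows from (4.1) and Lemma 3. The converse assertion follows from the remarks at the beginning of this section.

For (c), put $u=\operatorname{cl}(\tilde RS)$ and $\tilde u=\operatorname{cl}(R\tilde S)$. Since $SR=\tilde S\tilde R$, the product $(R\tilde S)(\tilde RS)=(RS)^2$ has closure $J$. The reverse product has closure $\tilde J$. The factors therefore overlap in both orders. By (2.2), $u$ and $\tilde u$ are proper, and by Lemma 1(d),(e) they satisfy the hypotheses of Lemma 5. With the resulting gauge,

$$\tilde R=\operatorname{cl}(\tilde R\tilde S\tilde R)=\operatorname{cl}(\tilde RSR)=uR=UR .$$

Likewise $S=\tilde Su=\tilde SU$. If both triples satisfy (1.2), then (4.1) gives $\bar E_{\tilde F}^t=U\bar E_F^tU^{-1}$. Differentiating by Lemma 3 gives the formula for $\tilde F$. ∎

The theorem also provides a normal form for problems of Lagrange whose value functions are not closed.

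**COROLLARY 1.** *Let $L\in\Gamma$ be such that $E_L^t$ is proper for small $t$. Then $\bar E_L^t=S\bar E_F^tR$ for small $t$, for a Lagrange triple which is unique up to a gauge.*

PROOF. The eventual affine hull $W$ of $\operatorname{dom}E_L^t\cap\operatorname{rge}E_L^t$ contains every arc of finite cost. We may work on $W$ and afterwards extend $R$ and $S$ by $+\infty$. On $W$ all pairs overlap for small times, so the polars form a local semigroup.

This semigroup is measurable. For after arcs are rescaled to $[0,1]$, their cost is a Borel function on $(0,\infty)\times W^{1,1}$. The sets $\{t\mid\inf_OE_L^t<\alpha\}$, with $O$ open, are thus analytic. Apply Theorem 1 to the polars and argue as in Case 2. The proof of (c) applies unchanged. ∎

## 5. Infinite divisibility.

Call $E\in\Gamma$ on $\mathbb R^n$ *ample* if $E$ is finite near some point $(\bar x,\bar x)$ and $E^\#$ is finite near some point $(\bar p,\bar p)$. The second condition says that $E(a,b)-\bar p\cdot(b-a)$ has bounded level sets.

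The ample bifunctions form an open set, because epi-convergence of convex functions is locally uniform in the interior of the effective domain [12, Theorem 7.17]. They are dense, as one sees by adding a small positive definite quadratic to a Moreau envelope.

**THEOREM 2.** *For an ample $E\in\Gamma$, the following are equivalent.*

(a) *For every $N$ there is $\Phi\in\Gamma$ with $\Phi^N=E$.*

(b) *$E$ is a limit in $\Gamma$ of powers $\Phi_k^{k!}$, with $\Phi_k\in\Gamma$.*

(c) *$E=E_1$ for a continuous semigroup $(E_t)_{t\ge0}$ in $\Gamma$, where the idempotent $E_0$ need not be $\mathbf 1$.*

*In that case the semigroup can be chosen so that, for some $F\in\Gamma$ on $\mathbb R^n$,*

$$E_t=E_0\,\bar E_F^t\,E_0\quad\text{for all }t>0.\tag{5.1}$$

PROOF. Clearly (c) implies (a), and (a) implies (b). Assume (b). Conjugating by a gauge, we may take $\bar x=\bar p=0$. There are then a closed ball $\Omega$ of radius $\rho>0$ about $0$ and a constant $C$ such that, for large $k$, both $Q=\Phi^N$ and $Q^\#$ are less than $C$ on $\Omega\times\Omega$. Here $\Phi=\Phi_k$ and $N=k!$.

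*Step 1: the powers of the roots are relatively compact.* Every $\Phi^i$ is a left and right factor of a power of $Q$, so its domain and range contain $\Omega$. By (2.2), $(\Phi^i)^\#=(\Phi^\#)^i$. Thus $\Phi^\#$ is an $N$th root of $Q^\#$, and the same reasoning applies to it. In particular $\Phi^i\in\Gamma$.

For $a\in\Omega$ there is an $N$-periodic sequence $(x_i)$ with $x_0=a$ and $\Phi$-cost at most $C$ per period. Starting the period at $x_i$ gives

$$2\rho|x_i|-C\le Q(x_i,x_i)\le C .$$

So $|x_i|\le C/\rho$. There is a periodic sequence for $\Phi^\#$ with the same bounds. Its mean $p$ satisfies $\Phi^\#(p,p)\le C/N$ by convexity, that is,

$$\Phi(x,x')\ge p\cdot(x'-x)-C/N,\qquad|p|\le C/\rho .$$

The cost of any $i$ consecutive steps of $(x_i)$ is therefore at least $-C'(1+i/N)$. Completing the steps to a whole number of periods gives an upper bound of the same kind. Hence

$$\Phi^i(a,x_i)\le C''(1+i/N),\qquad\Phi^i(x_{-i},a)\le C''(1+i/N),$$

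with constants independent of $k$ and $a$. The same holds for the polars.

By (2.1), the powers with $i/N$ bounded are relatively compact. All their limits, and the polars of these limits, have $\Omega$ in their domains and ranges. Any two limits are thus transversal.

*Step 2: the limit semigroup.* Take limits along a fixed free ultrafilter on the positive integers. Let $\mathcal S_t$ be the set of all $\lim\Phi_k^{i_k}$, where $i_k\ge0$ and $i_k/k!\to t$. The set of pairs $(t,A)$ with $A\in\mathcal S_t$ is closed, since it consists of the points whose distance from $\{(i/k!,\Phi_k^i)\mid i\ge0\}$ tends to zero. It is compact over compact intervals of $t$. By Lemma 1(d), multiplication is continuous and commutative on these sets, and $\mathcal S_s\mathcal S_t\subset\mathcal S_{s+t}$.

The minimal ideal of the compact commutative semigroup $\mathcal S_0$ is a compact group $\mathcal G$ [5]. Let $J$ be its identity, so that $\mathcal G=J\mathcal S_0$.

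Any two sequences of exponents are comparable along the ultrafilter. Hence every $A\in\mathcal S_t$, $t>0$, is a multiple of $J$, and $JA=A$. For the same reason, of two elements of $\mathcal S_t$, one is the product of the other with an element of $\mathcal S_0$. So $\mathcal G$ acts transitively on each $\mathcal S_t$, $t>0$.

*Step 3: $\mathcal G$ is a Lie group.* Apply Theorem 1 to the constant semigroup $J$. It gives $J=SR$ for a Lagrange triple $(S,F_0,R)$. By Lemma 1(e), the sets $\operatorname{dom}R$, $\operatorname{rge}S$, $\operatorname{dom}R^\#$ and $\operatorname{rge}S^\#$ contain $\operatorname{int}\Omega$. Thus $RS$ is closed, and equals $J_0=J_{F_0}$.

For $g\in\mathcal G$, the pair $(g,S)$ is transversal. So is $(R,gS)$, because $(gS)R=g$. Hence $g\mapsto RgS$ is a continuous homomorphism into $\Gamma$, taking $J$ to $J_0$. It is injective, since $S(RgS)R=g$.

By Lemma 5, every element of $R\mathcal GS$ is $UJ_0$ for a gauge $U$ commuting with $J_0$. The gauges so obtained form a closed subgroup of a Lie group, and $U\mapsto UJ_0$ maps this subgroup continuously and homomorphically onto $R\mathcal GS$. By the open mapping theorem, $\mathcal G$ is a quotient of a Lie group. It is therefore a compact abelian Lie group.

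*Step 4: there is a continuous semigroup $\sigma(t)\in\mathcal S_t$.* Choose a closed neighborhood $\mathcal W$ of $J$ in $\Gamma$ which contains no nontrivial subgroup of $\mathcal G$. For $A\in\mathcal S_{1/j}$, let $m(A)$ be the largest integer $m\le j$ with $A,\dots,A^m\in\mathcal W$. Choose $A_j\in\mathcal S_{1/j}$ maximizing it, and put $m_j=m(A_j)$.

Any sequence of elements of $\mathcal S_{1/j}$ has a limit $g\in\mathcal G$, and after multiplication by $g^{-1}$ it tends to $J$. Hence $m_j\to\infty$. Put $\kappa=\lim m_j/j$, and interpret $A_j^0$ as $J$.

If $i_j/m_j\to0$, then $\lim A_j^{i_j}$ is an element of $\mathcal G$ with all its positive powers in $\mathcal W$. The closure of these powers is a subgroup, so the limit is $J$. It follows that in general $\lim A_j^{i_j}$ depends only on $t=\lim i_j/m_j<\infty$. Call it $\sigma(t)$. Then $\sigma$ is a homomorphism with $\sigma(t)\in\mathcal S_{\kappa t}$. Its graph is closed, as in Step 2, so it is continuous by compactness.

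Suppose $\kappa=0$. Then $\sigma$ takes values in $\mathcal G$, and $A_j'=A_j\sigma(1/m_j)^{-1}$ belongs to $\mathcal S_{1/j}$. For any choice of $1\le i_j\le m_j+1$,

$$(A_j')^{i_j}=A_j^{i_j}\,\sigma(i_j/m_j)^{-1}\to J .$$

This contradicts the maximality of $m_j$. Thus $\kappa>0$, and after rescaling time we have $\sigma(t)\in\mathcal S_t$.

*Step 5: passing through $E$.* Let $e$ be the number of components of $\mathcal G$. The element $\lim\Phi_k^{k!/e}$ of $\mathcal S_{1/e}$ is an $e$th root of $E$. By Step 2, it equals $\sigma(1/e)g$ for some $g\in\mathcal G$. Then $E=\sigma(1)g^e$. The element $g^e$ lies in the identity component of $\mathcal G$, which is a torus. So $g^e=\gamma(1)$ for a continuous one-parameter subgroup $\gamma$.

The semigroup $E_t=\sigma(t)\gamma(t)$ proves (c). All its pairs are transversal, including those involving $E_0=J$. Lemma 2(c), with $T=\infty$, gives (5.1). ∎

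Under a twist condition the idempotent disappears. This yields a purely algebraic characterization of value functions.

**COROLLARY 2.** *Let $E$ be a finite, differentiable convex function on $\mathbb R^n\times\mathbb R^n$ with superlinear growth. Suppose $a\mapsto\nabla_bE(a,b)$ is injective for each $b$. Then $E$ has roots of all orders in $\Gamma$ if and only if $E=E_F^1$ for some $F\in\Gamma$ with $\operatorname{dom}F=\operatorname{dom}G=\mathbb R^n$.*

PROOF. We use [10, Theorem 3]: if $\operatorname{dom}F=\mathbb R^n$ and $E_F^t\not\equiv+\infty$, then $(E_F^t)^\#=E_G^t$. If $E=E_F^1$ as stated, applying this first to $F$ and then to $G$ shows that the roots $E_F^{1/N}$ lie in $\Gamma$.

Conversely, suppose the roots exist. Superlinear growth makes $E^\#$ finite, so $E$ is ample. Take the semigroup constructed above, with $J=E_0$. Let $(-p,q)=\nabla E(a,b)$, and choose $c,r$ with

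$$E(a,b)=J(a,c)+E(c,b),\qquad E^\#(p,q)=J^\#(p,r)+E^\#(r,q).$$

The left sides add up to $q\cdot b-p\cdot a$. This forces equality in the Fenchel inequalities for $J$ and $E$, so $(-r,q)=\nabla E(c,b)$. By injectivity, $c=a$, and then $r=p$. Hence $J(a,a)=0=J^\#(p,p)$. Every $a$ and every $p$ occurs here, and therefore $J=\mathbf 1$.

Lemma 2(c) now gives $E=\bar E_F^1$ and $E^\#=\bar E_G^1$. Since these are finite, $\operatorname{dom}F=\operatorname{dom}G=\mathbb R^n$. The quoted theorem, applied to $G$, shows that $E_F^1$ is closed. ∎

## 6. A regular bifunction which cannot be embedded.

The restriction of a finite convex function to the graph of an affine map is regular in the sense of [10, section 3]. Indeed, of the two cones in that definition, the first lies in the graph of the linear part and the second equals it. Our example and its roots are all of this form.

**THEOREM 3.** *There is a regular convex bifunction $E$ on $\mathbb R^4$ which has regular convex roots of all orders, but which is not $E_1$ for any semigroup $(E_t)_{t>0}$ of proper convex bifunctions, measurable or not.*

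The proof uses pairs $(g,\lambda)$, where $g$ is a rigid motion of $\mathbb R^3$ and $\lambda\in\mathbb R$. Motions are composed and the numbers are added.

**LEMMA 6.** *There are rigid motions $g_N$ of order $N$, for $N\ge2$, with the following property. For each $C$, the monoid $\Sigma$ generated by the pairs $s_N=(g_N,1/N)$ has only finitely many elements with $|g(0)|+\lambda\le C$.*

PROOF. Give the letter $g_N$ weight $1/N$. Call a word reduced if its adjacent blocks involve different letters and each block $g_N^k$ has $0<k<N$. We choose $g_N$ inductively so that every reduced word with highest letter $g_N$ has nontrivial linear part and, if its weight is at most $N$, moves the origin by more than $N$.

Fix a rotation $Q$ of order $N$. We seek $g_N(\xi)=c+uQu^{-1}(\xi-c)$, with $u\in SO(3)$ and $c\in\mathbb R^3$. The linear part of such a word has the form

$$w(u)=H_0\,uQ^{k_1}u^{-1}H_1\cdots uQ^{k_r}u^{-1}H_r ,\qquad r\ge1,$$

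where $H_1,\dots,H_{r-1}$ are nontrivial by the induction hypothesis.

The function $w$ is not constant, by a classical device for embedding free products in linear groups. If it were, its lift to $SU(2)$ would be constant, and so would the extension to $SL_2(\mathbb C)$. Substitute $u=1+z\nu$, where $\nu\ne0$ is nilpotent and its kernel is not an eigenline of any of $Q^{k_i},H_1,\dots,H_{r-1}$. The coefficient of $z^{2r}$ is

$$\pm H_0\,\nu Q^{k_1}\nu H_1\cdots\nu Q^{k_r}\nu H_r\ne0,$$

a contradiction. By analyticity, we can fix $u$ so that $w(u)\ne1$ and $dw(u)\ne0$ for all the countably many words.

The image of the origin under the word is affine in $c$, with linear part

$$c\mapsto\sum_iW_i\,(1-uQ^{k_i}u^{-1})\,c,$$

where $W_i$ is the linear part of the prefix preceding the $i$th block of $g_N$. Under the usual identification of the tangent spaces of $SO(3)$ with $\mathbb R^3$ by right translation, this map is $dw(u)$. So it is nonzero. Only finitely many of the words have weight at most $N$. A sufficiently large multiple of a vector outside their kernels is a suitable $c$.

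Finally, $s_1=(\mathrm{id},1)=s_N^N$ is central. Each element of $\Sigma$ is thus a nonnegative power of $s_1$ times a reduced word. If $|g(0)|+\lambda\le C$, the word has weight at most $C$ and contains no letter $g_N$ with $N\ge C$. This leaves finitely many possibilities. ∎

PROOF OF THEOREM 3. Let the pairs act on $\mathbb R^3\times\mathbb R$ by

$$(g,\lambda)(\xi,\eta)=\big(g\xi,\ \eta+|g\xi|^2-|\xi|^2+\lambda\big).$$

This is an action by affine maps, and $s_1$ is the unit translation in $\eta$. Put $\chi(\xi,\eta)=\max\{-\eta,0\}$. By Lemma 6, the sum $\Psi=\sum_{s\in\Sigma}\chi\circ s$ is locally finite. For $N\ge1$, the function

$$f_N=\Psi-\Psi\circ s_N=\sum_{s\in\Sigma\setminus\Sigma s_N}\chi\circ s$$

is finite and convex. Let $\Phi_N(a,b)=f_N(a)$ if $b=s_Na$, and $+\infty$ otherwise. Put $E=\Phi_1$. The costs telescope, so $\Phi_N^N=E$.

The points where $f_1$ is not differentiable form the union of a nonempty countable family $\mathcal H$ of hyperplanes, each a graph over the $\xi$-space. None of them meets the region $\eta>|\xi|^2$, on which $\Psi$ vanishes.

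Suppose $E=E_1$ for a semigroup of proper convex bifunctions. For an integer $k>t$, the relations $\{E_t<+\infty\}$ and $\{E_{k-t}<+\infty\}$ compose in either order to the bijection $s_1^k$. Each is therefore the graph of a bijection, which is affine because the graph is convex. These maps extend to a homomorphism $t\mapsto A_t$ from $\mathbb R$ to the affine group, with $A_1=s_1$.

The functions $\varphi_t(a)=E_t(a,A_ta)$ are finite and convex. For $0<t<\frac12$,

$$f_1=\varphi_{1/2}+\varphi_{1/2}\circ A_{1/2}=\varphi_t+\varphi_{1/2}\circ A_t+\varphi_{1/2-t}\circ A_{t+1/2}.\tag{6.1}$$

A sum of finite convex functions is differentiable exactly where all its terms are. Let $Z$ be the set where $\varphi_{1/2}$ is not differentiable. By the first equation in (6.1), $Z$ meets some $H\in\mathcal H$ in a set of positive three-dimensional measure. By the second, $A_{-t}Z\subset\bigcup\mathcal H$. Hence $A_{-t}H\in\mathcal H$ for all $0<t<\frac12$.

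Since $\mathcal H$ is countable, two of these hyperplanes coincide. So $A_dH=H$ for some $0<d<\frac12$, and consequently $A_tH\in\mathcal H$ for every real $t$. But $A_kH=s_1^kH$ meets the region $\eta>|\xi|^2$ for large integers $k$. This contradiction proves the theorem. ∎
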